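# The causal contribution of an institution to systemic crises: identification and estimation from two loss series

Claude

*Autonomous unpublished manuscript*

**Summary.** The marginal expected shortfall measures how much an institution loses in a systemic crisis. We ask how much of the crisis it causes. Let $\pi_p$ be the share of the system's loss, in crises of probability $p$, that would not have occurred without the institution's own shock. Only the losses of the institution and of the system are observed. Losses spread through a fixed, unknown, monotone and contracting network, which may be non-linear and cyclic, and latent heavy-tailed shocks may confound the two series. We assume that the own shock is regularly varying, independent of the outside shocks and at least as heavy tailed, and that large outside shocks inflict a net direct loss on the rest of the system. If the tail copula $R$ exists, then $\pi_p$ converges, as $p\downarrow0$, to the smallest positive slope of $y\mapsto R(1,y)$. For independent and identically distributed data, a rank statistic determines which observed crises the institution caused. Under second-order conditions the resulting estimator of $\pi_p$ is asymptotically normal, also for $p=O(1/n)$, with the same limit as if the cause of each crisis were known. In stated parameter ranges the attribution rule and the estimator attain the minimax rates.

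*Keywords*: Causal attribution; Contagion; Extreme values; Latent confounding; Marginal expected shortfall; Tail copula

## 1. Introduction

A regulator who assesses a financial institution faces two questions. How much does the institution lose when the system is in crisis, and how much of the crisis is its doing? Let $X$ be the loss of the institution, $Y$ that of the system and $U_2(1/p)$ the $(1-p)$th quantile of $Y$. The marginal expected shortfall (MES) of Acharya *et al.* (2017),
$$\theta_p=E\{X\mid Y>U_2(1/p)\},$$
answers the first question. Cai *et al.* (2015) showed how to estimate it from $n$ observations when $p=O(1/n)$. Their theory has been extended to asymptotic independence (Cai and Musta, 2020), to time series (Davison *et al.*, 2023) and to several institutions (Padoan *et al.*, 2023).

The MES is often called a contribution, since its values add up to the expected shortfall of the system. However, it does not separate a source of crises from a victim. Reversing the conditioning, as in Adrian and Brunnermeier (2016), still gives a measure of association. The second question concerns the loss $Y^\circ$ that the system would have suffered without the institution's own shock. We study
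$$\pi_p=\frac{E\{Y-Y^\circ\mid Y>U_2(1/p)\}}{E\{Y\mid Y>U_2(1/p)\}}.$$
Network models (Eisenberg and Noe, 2001; Elliott *et al.*, 2014) give such counterfactuals when the exposures and the shocks are known. Here neither is known, and $Y^\circ$ is never observed.

We show that, in a large class of such models, the data that are used for the MES also answer the second question. The reason is geometric. Once the institution has lost $x$, monotone contagion forces a certain minimal loss on the system. A large outside shock adds to this minimum, because it also hits other institutions directly. With heavy tails, a crisis typically has one large source. Hence the crises caused by the institution lie along the lower edge of the scatter plot of $Y$ against $X$, and that edge can be found from ranks.

This leads to three results. First, the limit of $\pi_p$ is an explicit functional of the tail copula. Second, individual crises can be attributed, with a finite sample error bound that does not depend on the number of institutions. Third, under second-order conditions, the fraction of attributed crises is an asymptotically normal estimator of $\pi_p$. We also prove matching lower bounds in stated parameter ranges. The tail copula formula and the estimator need a non-random network, a sufficiently heavy-tailed own shock and a sign restriction on the outside shocks. We show that none of these three can simply be dropped.

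Several ingredients have precedents. Independent heavy-tailed factors produce atoms of the spectral measure; see Einmahl *et al.* (2012). In recursive max-linear models, Gissibl *et al.* (2021) identified coefficients from an atom at the minimum of a ratio of components. This is the closest earlier idea; Tran *et al.* (2024) developed it for noisy trees. Gnecco *et al.* (2021) recovered a causal order in linear heavy-tailed models, also with hidden confounders. Krali *et al.* (2023) treated max-linear models with hidden nodes, and Engelke *et al.* (2025) studied extremes of more general structural equations. These works concern acyclic graphs. Outside extreme value theory, identification from the boundary of a support appears in non-negative matrix factorization (Donoho and Stodden, 2003) and in frontier regression without instruments (Ben-Moshe and Genesove, 2025). To our knowledge, no earlier result identifies or estimates a counterfactual share of extreme losses from two series when the network is unobserved, non-linear and cyclic and the confounders are heavy tailed.

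Section 2 states the model and the results. Section 3 gives examples and counterexamples. Appendix A contains the proofs.

## 2. Main results

Let $\|\cdot\|$ be the $l_1$-norm, let $e_1$ be the first unit vector, and write $u=u^+-u^-$ for the decomposition into positive and negative parts. The losses $L=(L_1,\dots,L_d)$ of $d\ge2$ institutions satisfy
$$L=\varepsilon e_1+C+f(L)+\zeta. \tag{1}$$
We observe $X=L_1$ and $Y=L_1+\dots+L_d$. The terms in equation (1) are as follows.

* The real random variable $\varepsilon$ is the own shock of institution 1.
* The random vector $C$ is independent of $\varepsilon$ and collects all outside shocks. Its components may be dependent, and $C_1$ hits institution 1 directly.
* The non-random map $f:\mathbb R^d\to\mathbb R^d$ describes contagion. It is non-decreasing in the componentwise order, $f(0)=0$, and $\|f(u)-f(v)\|\le\kappa\|u-v\|$ for some $\kappa<1$.
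* The random vector $\zeta$ satisfies $\|\zeta\|\le K$ for a constant $K>1$. It may depend on everything else, so it can represent bankruptcy costs under any selection of equilibrium.

The counterfactual losses satisfy $L^\circ=C+f(L^\circ)+\zeta^\circ$ with $\|\zeta^\circ\|\le K$, and $Y^\circ$ is their sum. We assume that the distribution functions $F_1$ of $X$ and $F_2$ of $Y$ are continuous, and we write $\bar F_j=1-F_j$. We say that the institution caused a crisis if it is responsible for more than half of the loss. Accordingly, put
$$A=I(Y^\circ<Y/2),\qquad q_p=P\{A=1\mid Y>U_2(1/p)\}.$$

### 2.1. Identification

Write $w(t)=P(\varepsilon>t)$. We assume that, for some $\alpha>1$,
$$w\text{ is regularly varying with index }-\alpha,\qquad P(|\varepsilon|+\|C\|>t)=O\{w(t)\}. \tag{2}$$
Let $M=1/(1-\kappa)$ and
$$\Lambda=\sum_{j\ge2}C_j^+-M\sum_{j\ge2}C_j^- .$$
This is the net direct loss of the other institutions, with gains given the largest possible amplification. The sign restriction is
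$$\lim_{s\downarrow0}\limsup_{t\to\infty}\frac{P(\|C^+\|>t,\ \Lambda\le s\|C^+\|)}{w(t)}=0. \tag{3}$$
Thus a large outside loss does not fall on institution 1 alone, and its effect on the others is not cancelled by gains.

As in Cai *et al.* (2015), the tail copula, when it exists, is
$$R(x,y)=\lim_{p\downarrow0}p^{-1}P\{\bar F_1(X)\le px,\ \bar F_2(Y)\le py\},\qquad x,y\ge0. \tag{4}$$
Finally, define
$$D(x,y)=P(X>x,\ Y<y),\qquad \Psi=D(X,Y)/\bar F_2(Y).$$
A small value of $\Psi$ means that the institution hardly ever loses more on a day when the system loses less.

**Theorem 1.** Suppose that conditions (2) and (3) hold. Then
$$\lim_{\delta\downarrow0}\limsup_{p\downarrow0}P\{I(\Psi\le\delta)\ne A\mid Y>U_2(1/p)\}=0. \tag{5}$$
If the limit (4) also exists, then $q_p$ and $\pi_p$ converge, as $p\downarrow0$, to the same number $\pi\in(0,1]$. This number is the smallest positive value of the left derivative of $y\mapsto R(1,y)$.

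*Remark 1.* The map $f$ need not be asymptotically linear or homogeneous, and $C$ need not be regularly varying. The proof gives $R(1,y)=E\min(y,1/Z)$ for a random variable $Z\in(0,\infty]$. If $X$ is positive with extreme value index $\gamma_1\in(0,1)$, then proposition 1 of Cai *et al.* (2015) says that the ratio of $\theta_p$ to the $(1-p)$th quantile of $X$ tends to $E(Z^{-\gamma_1})/(1-\gamma_1)$. So the MES is governed by a moment of $Z$, whereas $\pi$ is the mass of $Z$ at its lower end point.

For non-negative shocks, the causes of crises are also identified when the own shock has the lighter tail. We then use the whole distribution of $(X,Y)$.

**Proposition 1.** Suppose that $\varepsilon\ge0$, that $C\ge0$, and that $\varepsilon$ and $\|C\|$ have regularly varying tails with arbitrary negative indices. Suppose that condition (3) holds with $P(\|C\|>t)$ in place of $w(t)$. Let $g_*(x)$ be the lower end point of the distribution of $Y$ given $X>x$. Then result (5) holds with $I\{g_*(X)\ge(1-\delta)Y\}$ in place of $I(\Psi\le\delta)$.

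The estimation results below do not cover a lighter-tailed own shock.

### 2.2. Estimation

Consider $n$ independent copies of the model, of which only $(X_1,Y_1),\dots,(X_n,Y_n)$ are observed. Let
$$r_i=\#\{j:Y_j\ge Y_i\},\qquad D_i=\#\{j:X_j>X_i,\ Y_j<Y_i\}.$$
Counts of this type underlie the Kendall distribution function of Genest and Rivest (1993). For $\delta\in(0,1)$ and an integer $k<n/2$, define
$$\hat A_i=I(D_i\le\delta r_i),\qquad \hat\pi=\frac1k\sum_{i:\,r_i\le k}\hat A_i. \tag{6}$$
Both are unchanged by strictly increasing transformations of $X$ and of $Y$. The number of wrong attributions among the $k$ worst crises is
$$N_n=\#\{i:r_i\le k,\ \hat A_i\ne A_i\}.$$

For rates of convergence we use quantitative counterparts of conditions (2) and (3), again with $\alpha>1$.

(a) On $[K,\infty)$, $\varepsilon$ has a density between $y^{-\alpha-1}/K$ and $Ky^{-\alpha-1}$. Moreover, $P(|\varepsilon|+\|C\|>y)\le Ky^{-\alpha}$ for all $y>0$.

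(b) For some $\nu\in(1,\infty]$, all $y\ge K$ and all $s\in(0,1/K]$,
$$P(\|C^+\|>y,\ \Lambda\le s\|C^+\|)\le Ky^{-\alpha}\{s^\nu+(sy)^{-\alpha}\},$$
where $s^\infty=0$.

**Theorem 2.**

(i) Under conditions (2) and (3), if $k\to\infty$ and $k/n\to0$, then
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E(N_n)/k=0.$$

(ii) Under conditions (a) and (b), there is a constant $c$, depending only on $\kappa,\alpha,\nu$ and $K$, such that
$$E(N_n)\le c\Big(\frac1\delta+k\delta^\nu+\frac{k^2}{n\delta^\alpha}\Big) \tag{7}$$
whenever $\delta\le1/c$ and $k/n\le\delta^{1+\alpha}/c$.

*Remark 2.* Models with finitely many independent outside factors and fixed non-negative loadings, none concentrated on institution 1, have $\nu=\infty$; see Section 3. For fixed small $\delta$ and $k=O(\sqrt n)$, the expected *number* of wrongly attributed crises then stays bounded.

To pass from level $k/n$ to level $p$ we need a second-order condition. For $s\in\mathbb R^d$, let $\Phi(s)$ be the unique solution of $u=s+f(u)$ and let $H(s)$ be the sum of its components.

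(c) For some $\beta\in(0,1]$, some $\lambda_0,\lambda_1\ge0$ and all $y\ge K$,
$$|y^\alpha P\{H(\varepsilon e_1)>y\}-\lambda_1|+|y^\alpha P\{H(C)>y\}-\lambda_0|\le Ky^{-\beta}.$$

(d) As $n\to\infty$, we have $\delta\to0$, $\delta\sqrt k\to\infty$ and
$$\sqrt k\,\{\delta^\nu+(k/n)\delta^{-\alpha}+(k/n)^{\beta/\alpha}\}\to0.$$

Condition (a) implies that $\lambda_1>0$.

**Theorem 3.** Suppose that conditions (a)–(d) hold. Then $\pi_p\to\pi=\lambda_1/(\lambda_0+\lambda_1)$ as $p\downarrow0$. For every sequence $p=p(n)\in(0,k/n]$,
$$\sqrt k\,(\hat\pi-\pi_p)\xrightarrow{d}N\{0,\pi(1-\pi)\}.$$
Moreover, $\hat\pi$ differs by $o_P(1/\sqrt k)$ from the average of the unobserved $A_i$ over the $k$ worst crises.

*Remark 3.* If $\pi<1$, the usual binomial confidence interval is asymptotically valid. There is no lower bound on $p$ and no logarithmic loss from extrapolation. If $\nu=\infty$ and $\delta=1/\log k$, then condition (d) reduces to $k\to\infty$ and $\sqrt k(k/n)^{\beta/\alpha}\to0$.

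*Remark 4.* The causal counterpart of the MES, $E\{Y-Y^\circ\mid Y>U_2(1/p)\}$, is estimated by multiplying $\hat\pi$ by an estimator of the expected shortfall of $Y$. Under the conditions of theorem 3, if the relative error of that estimator has a limit law at a rate slower than $\sqrt k$, then so has the relative error of the product, with the same limit.

The attributed crises can also serve as natural experiments. If the loss of institution $j$ is observed, let $\hat v_j$ be the median of $L_j/Y$ over the days with $r_i\le k$ and $\hat A_i=1$.

**Corollary 1.** Suppose that conditions (a) and (b) hold and that $\sup_{u\ge0}\|f(u)-\Pi u\|<\infty$ for a matrix $\Pi$. Let $v$ be the vector $(\mathrm{Id}-\Pi)^{-1}e_1$, normalized to have sum 1. If $\delta\to0$, $k\delta\to\infty$ and $k/n=o(\delta^{1+\alpha})$, then
$$\hat v_j-v_j=O_P\{(k/n)^{1/\alpha}\}.$$
Suppose in addition that all losses are observed, that the assumptions hold with each institution in the role of institution 1, and that $\Pi$ has zero diagonal. Then $\Pi$ can be estimated at the same rate.

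*Remark 5.* Here $k$ may grow arbitrarily slowly. If $f$ is linear and $\zeta=0$, an outside guarantee that absorbs the whole loss of institution 1 lowers $Y$ by $X/v_1$. Its expected benefit in a crisis is therefore $\theta_p/v_1$, and $\hat v_1$ uses only $X$ and $Y$.

### 2.3. Optimality

Fix $\kappa<1$, $\alpha>1$, $\nu\in(1,\infty)$, $\beta\in(0,1]$ and a sufficiently large $K$. Let $\mathcal P$ be the class of all models (1), of any dimension, that satisfy conditions (a)–(c) with these constants.

**Theorem 4.**

(i) Suppose that $k/n\to0$ and $k\ge n^{(1+\nu)/(1+\alpha+2\nu)}$. Among all attribution rules based on the observed pairs, the minimax value of $E(N_n)/k$ over $\mathcal P$ is of exact order $(k/n)^{\nu/(\alpha+\nu)}$. Rule (6) with $\delta=(k/n)^{1/(\alpha+\nu)}$ attains this order. The lower bound holds even if the distribution of the whole model is known.

(ii) Suppose that $1/\nu+1/\alpha\le1/\beta$ and $0<p\le1/n$. The minimax mean absolute error for estimating $\pi_p$ over $\mathcal P$ is of exact order $n^{-\beta/(\alpha+2\beta)}$. The estimator $\hat\pi$ with $k=\lceil n^{2\beta/(\alpha+2\beta)}\rceil$ and $\delta=k^{-1/(2\nu)}$ attains this order. The lower bound holds even if $f$ is known and all shocks are observed.

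In the range of part (ii), therefore, the ranks of two series give the same minimax rate as complete data on the system. We make no optimality claim outside the stated ranges. The optimal tuning depends on the parameters of the class.

## 3. Examples

*Networks.* In the clearing model of Eisenberg and Noe (2001),
$$f_i(u)=\sum_j\Pi_{ij}\min\{(u_j-b_j)^+,l_j\},$$
where $b_j\ge0$ is the capital of institution $j$ and $l_j$ its total liabilities. Our assumptions on $f$ hold if each institution owes at least a fraction $1-\kappa$ of its debt to outsiders. Cross-holdings with bounded failure costs, as in Elliott *et al.* (2014), give a linear $f$, with the costs collected in $\zeta$.

*Outside shocks.* Let $C=\sum_{l=1}^m\xi_l\Theta_l$, where all $\xi_l$ and $\Theta_l$ are independent. The real factors satisfy $P(|\xi_l|>y)=O(y^{-\alpha})$. The loadings $\Theta_l$ lie in the unit simplex and satisfy $P(1-\Theta_{l1}\le s)=O(s^\nu)$ as $s\downarrow0$. Fixed loadings other than $e_1$ give $\nu=\infty$. Loadings with a bounded density give $\nu=d-1$, which exceeds 1 when $d\ge3$.

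Then condition (b) holds for large $K$. To see this, let $\xi_*$ be the factor of largest modulus, $\Theta_*$ its loading and $\rho$ the sum of the other moduli. The event $\|C^+\|>y$ forces $|\xi_*|>y/m$. There are three cases.

* If $\rho>s|\xi_*|$, two factors are large, which has probability $O\{y^{-\alpha}(sy)^{-\alpha}\}$.
* If $\xi_*<0$, then $\rho>y$, which has probability $O(y^{-2\alpha})$.
* Otherwise $\Lambda\le s\|C^+\|$ implies that $1-\Theta_{*1}\le(M+2)s$, which contributes $O(y^{-\alpha}s^\nu)$.

*The MES can reverse the causal ranking.* Let $L_1=\varepsilon_1+\xi$ and $L_2=\varepsilon_2+3\xi+L_1/2$, so that $Y=1.5\varepsilon_1+\varepsilon_2+4.5\xi$. Take independent Pareto shocks with a common index, scaled so that the tails of these three terms are in the proportion $3:1:6$. The limiting MES share of institution 1 is $0.3\times\frac23+0.6\times\frac29=\frac13$, and that of institution 2 is $\frac23$. Their causal shares are $0.3$ and $0.1$.

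*The role of the assumptions.* Let $\xi_1$ and $\xi_2$ be independent standard Pareto variables with index $\alpha$, and let
$$L_1=\xi_1+\xi_2,\qquad L_2=\xi_1/4+\xi_2/2.$$
This is model (1) with $\varepsilon=\xi_1$, $C=(\xi_2,\xi_2/4)$ and $f(u)=(0,u_1/4)$. Its causal share is $\pi=5^\alpha/(5^\alpha+6^\alpha)$. The same losses arise in three other ways.

* Without an own shock, take $\varepsilon=0$, $f=0$ and $C=L$. The causal share is 0.
* Without the sign restriction, take $\varepsilon=\xi_2$, $C=(\xi_1,-\xi_1/4)$ and $f(u)=(0,u_1/2)$. The causal share is $1-\pi$.
* With a random network, take $\varepsilon=\xi_1+\xi_2$ and $C=0$, and pass on the random fraction $L_2/L_1\in[\frac14,\frac12]$. The causal share is 1.

## Appendix A: Proofs

We first reduce the network to a few inequalities. We then show that $\Psi$ separates the two kinds of crisis, and transfer this to the sample. The letter $c$ denotes positive constants that may change from line to line. Under conditions (a)–(c) they depend only on the constants in those conditions and on $\kappa$.

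Put
$$h(e)=H(ee_1),\qquad B_1=M^2(|\varepsilon|+2K),\qquad B_2=M^2(\|C\|+K).$$
The variables $B_1$ and $B_2$ are independent. Fix $m_0$ with $P(B_2\le m_0)\ge\frac12$.

**Lemma 1.** There is a function $g$ such that both $g$ and $h$ vanish at 0 and have all difference quotients in $[1,M]$, and such that $T=g(X)$ satisfies
$$\max\{|Y-h(\varepsilon)|,\ |T-h(\varepsilon)|,\ |Y^\circ|\}\le B_2, \tag{8}$$
$$\max\{|Y-Y^\circ|,\ |Y-H(C)|\}\le B_1, \tag{9}$$
$$Y-T\ge\Lambda-MK\ge\Lambda-B_1, \tag{10}$$
$$\max(Y,T)\le B_1+M^2\|C^+\|\le B_1+B_2. \tag{11}$$

### A.1. Proof of lemma 1

The vector $\Phi(s)$ is the limit of the iterates of a monotone contraction. Hence $\Phi$ is non-decreasing and $M$-Lipschitz, and $\Phi(0)=0$. For $s'\ge s$,
$$\Phi(s')-\Phi(s)=s'-s+f\{\Phi(s')\}-f\{\Phi(s)\}\ge s'-s.$$
This proves the claim about $h$.

Let the subscript $-1$ denote deletion of the first component. For $x\in\mathbb R$ and $z\in\mathbb R^{d-1}$, let $u(x,z)$ be the unique solution of $u=z+f_{-1}(x,u)$. Let $G(x,z)$ be $x$ plus the sum of the components of $u(x,z)$. As above, $u$ is non-decreasing, $u(x,z')-u(x,z)\ge z'-z$ for $z'\ge z$, and
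$$\|u(x',z')-u(x,z)\|\le M\|z'-z\|+\kappa M|x'-x|.$$
Since $1+\kappa M=M$, the function $g(x)=G(x,0)$ has difference quotients in $[1,M]$.

By uniqueness, $H(s)=G\{\Phi_1(s),s_{-1}\}$. In particular,
$$h(e)=g\{\Phi_1(ee_1)\},\qquad Y=G(X,C_{-1}+\zeta_{-1}).$$
Since $L=\Phi(\varepsilon e_1+C+\zeta)$ and $L^\circ=\Phi(C+\zeta^\circ)$, the Lipschitz bounds give inequalities (8) and (9). Next,
$$Y\ge G(X,C_{-1}^+)-M\|C_{-1}^-\|-MK\ge g(X)+\Lambda-MK,$$
which is inequality (10). Finally, $L\le\Phi(|\varepsilon|e_1+C^+ +\zeta^+)$. So $X$ and $Y$ are at most $M(|\varepsilon|+\|C^+\|+K)$, and inequality (11) follows. □

For $y,s>0$ and $\eta\in(0,\frac18]$, define the exceptional events
$$E_1(y,\eta)=\{\max(B_1,B_2)>y/4,\ \min(B_1,B_2)>\eta y\},$$
$$E_2(y,s)=\{M^2\|C^+\|>y/4,\ \Lambda\le sy\}.$$
Suppose that $\max(Y,T)>y/2$ and that neither event occurs. By inequality (11), $\max(B_1,B_2)>y/4$, so $B_2\le\eta y$ or $B_1\le\eta y$. In the second case, inequality (11) gives $M^2\|C^+\|>y/4$, and hence $\Lambda>sy$. By lemma 1, one of the following alternatives therefore holds:

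(I) $|Y-h(\varepsilon)|$, $|T-h(\varepsilon)|$ and $|Y^\circ|$ are all at most $\eta y$;

(II) $|Y-Y^\circ|\le\eta y$ and $Y-T>(s-\eta)y$.

If also $Y>y$, then $A=1$ in case (I) and $A=0$ in case (II).

Write
$$\omega(t,\eta,s)=\sup_{y\ge t}\frac{P\{E_1(y,\eta)\}+P\{E_2(y,s)\}}{w(y)}.$$
The two probabilities satisfy
$$P\{E_1(y,\eta)\}\le P(B_1>y/4)P(B_2>\eta y)+P(B_2>y/4)P(B_1>\eta y), \tag{12}$$
$$P\{E_2(y,s)\}\le P\{\|C^+\|>y/(4M^2),\ \Lambda\le4M^2s\|C^+\|\}. \tag{13}$$

We also need two regularity bounds. There is a constant $c_1\ge1$, not depending on $\eta$, such that for all large $y$
$$w(y)/c_1\le\bar F_2(2y)\le\bar F_2(y)\le c_1w(y),\qquad \sum_{j\ge0}w(2^jy)\le c_1w(y), \tag{14}$$
and, for each interval $J\subset[y/2,3y]$ of length $\ell y$ with $\ell\ge\eta$,
$$\ell\,w(y)/c_1\le P\{h(\varepsilon)\in J\}\le c_1\ell\,w(y). \tag{15}$$
For result (14), note that $Y>y$ implies $\max(B_1,B_2)>y/2$, whereas $\varepsilon>2y+m_0$ and $B_2\le m_0$ together imply $Y>2y$. The bound on the sum follows from the geometric decay of $w(2^jy)$ in $j$. For result (15), note that $h^{-1}(J)$ is an interval in $[y/(2M),3y]$ with length between $\ell y/M$ and $\ell y$. Under condition (2), the uniform convergence theorem for regularly varying functions gives the bounds beyond a threshold that may depend on $\eta$. Under condition (a), the density bounds give them beyond a threshold that does not depend on $\eta$.

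Similarly, $P(Y>y,A=1)\ge w(y+m_0)/2$ for $y>2m_0$. So, under either condition (2) or condition (a),
$$\liminf_{p\downarrow0}q_p>0. \tag{16}$$

The next lemma concerns the event
$$\mathcal G=\{A=1,\ \Psi\le\delta/4\}\cup\{A=0,\ \Psi\ge4\delta\}.$$

**Lemma 2.** Let $c_2=\max(32c_1^2,m_0)$. Suppose that results (14) and (15) hold for $y\ge t$, and that
$$\delta\le1/c_2,\qquad \delta t\ge c_2,\qquad \eta+\omega(t,\eta,3\eta)\le\delta/c_2.$$
Then $P(\mathcal G^c\mid Y>t)\le c_2\,\omega(t,\eta,c_2\delta)$.

### A.2. Proof of lemma 2

Write $D_*(u,v)=P(T>u,Y<v)$. As $g$ is strictly increasing, $D(X,Y)=D_*(T,Y)$. Fix $y\ge t$ and $v\in(y,2y]$. Put $\sigma=16c_1^2\delta$, so that $2\eta\le\sigma\le\frac12$ and $\sigma y\ge4m_0$.

First let $u\ge v-2\eta y$. On $\{T>u,Y<v\}$ we have $T>y/2$ and $Y-T<2\eta y$. Outside $E_1(y,\eta)\cup E_2(y,3\eta)$, alternative (II) is therefore impossible. Alternative (I) gives $h(\varepsilon)\in(v-3\eta y,v+\eta y)$. Hence
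$$\frac{D_*(u,v)}{\bar F_2(v)}\le c_1\{4c_1\eta+\omega(t,\eta,3\eta)\}\le\frac\delta4. \tag{17}$$

Next let $u\le v-\sigma y$. If $h(\varepsilon)\in(v-3\sigma y/4,v-\sigma y/4)$ and $B_2\le m_0$, then $T>u$ and $Y<v$ by inequality (8). By independence,
$$\frac{D_*(u,v)}{\bar F_2(v)}\ge\frac{\sigma}{4c_1^2}=4\delta. \tag{18}$$

Now consider an outcome with $y<Y\le2y$ outside $E_1(y,\eta)\cup E_2(y,2\sigma)$. In case (I), $A=1$ and $T\ge Y-2\eta y$, so inequality (17) gives $\Psi\le\delta/4$. In case (II), $A=0$ and $T\le Y-\sigma y$, so inequality (18) gives $\Psi\ge4\delta$. Thus $\mathcal G$ occurs.

Since $2\sigma\le c_2\delta$, summing over $y=2^jt$, $j\ge0$, gives
$$P(\mathcal G^c,\ Y>t)\le c_1w(t)\,\omega(t,\eta,c_2\delta)\le c_1^2\bar F_2(t)\,\omega(t,\eta,c_2\delta).\qquad\square$$

**Lemma 3.** Under condition (2) or condition (a), for all small $p$,
$$\inf_{p'\le p}q_{p'}-\frac{c}{U_2(1/p)}\le\pi_p\le\sup_{p'\le p}q_{p'}+\frac{c}{U_2(1/p)}.$$

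### A.3. Proof of lemma 3

On $\{Y>0\}$ we have $|Y-Y^\circ-AY|\le3\min(B_1,B_2)$. Indeed, if $A=1$, then $Y<2(Y-Y^\circ)\le2B_1$, so $|Y^\circ|\le\min(3B_1,B_2)$. If $A=0$, then $Y\le2Y^\circ\le2B_2$, so $|Y-Y^\circ|\le\min(B_1,3B_2)$.

Let $y=U_2(1/p)$. By independence and $\alpha>1$,
$$E\{\min(B_1,B_2)I(Y>y)\}\le E(B_1)P(B_2>y/2)+E(B_2)P(B_1>y/2)\le cp.$$
Since $E\{YI(Y>y)\}\ge yp$, it follows that $\pi_p$ is within $c/y$ of
$$\frac{E\{AYI(Y>y)\}}{E\{YI(Y>y)\}}=\frac{yp\,q_p+\int_y^\infty q_{\bar F_2(u)}\bar F_2(u)\,du}{yp+\int_y^\infty\bar F_2(u)\,du}.$$
This is a weighted average of values $q_{p'}$ with $p'\le p$. □

### A.4. Proof of theorem 1

By conditions (2) and (3) and inequalities (12) and (13),
$$\limsup_{t\to\infty}\omega(t,\eta,s)\le\omega_0(s),$$
where $\omega_0$ does not depend on $\eta$ and $\omega_0(s)\to0$ as $s\downarrow0$. Given $\delta\le1/c_2$, choose $\eta$ such that $\eta+\omega_0(3\eta)<\delta/c_2$. Lemma 2 yields
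$$\limsup_{t\to\infty}P(\mathcal G^c\mid Y>t)\le c_2\,\omega_0(c_2\delta). \tag{19}$$
This proves result (5).

Now assume that the limit (4) exists. Given $\bar F_2(Y)<p$, the pair $(\bar F_1(X)/p,\bar F_2(Y)/p)$ converges in distribution on $[0,\infty]\times[0,1]$ to a pair $(W,V)$. Here $V$ is uniform, and $P(W\le x,V\le y)=R(x,y)$ for finite $x$ and $y\le1$. By the homogeneity of $R$, the law of $(W,V)/s$ given $V\le s$ does not depend on $s\in(0,1]$. Hence $Z=W/V$ is independent of $V$, and
$$R(z,1)=E\min(1,z/Z),\qquad R(1,y)=E\min(y,1/Z). \tag{20}$$
Since $R(1,y)\le1$ for all $y$, we have $E(1/Z)\le1$. In particular, $Z>0$ almost surely.

Let $R_p$ be the function under the limit sign in equation (4). It converges to $R$ locally uniformly, and $0\le R_p(x,y)\le y$. By continuity of the margins, $\Psi$ equals $\{x-R_p(x,y)\}/y$ evaluated at $(x,y)=(\bar F_1(X)/p,\bar F_2(Y)/p)$. By the extended continuous mapping theorem, its conditional law converges to that of $Z-R(Z,1)$, which we read as $\infty$ when $Z=\infty$. Let $\delta\downarrow0$ in result (5) through continuity points of this law. We obtain
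$$q_p\to\pi:=P\{R(Z,1)=Z<\infty\}.$$
By result (16), $\pi>0$. By lemma 3, also $\pi_p\to\pi$.

Let $z_*$ be the lower end point of the law of $Z$. By equation (20) and $E(1/Z)\le1$, a number $z\in(0,\infty)$ satisfies $R(z,1)=z$ if and only if $E(1/Z)=1$ and $z\le z_*$. As $\pi>0$, it follows that $0<z_*<\infty$ and $\pi=P(Z=z_*)$.

The left derivative of $R(1,\cdot)$ at $y$ is $P(1/Z\ge y)$. It is non-increasing, equals $\pi$ at $y=1/z_*$ and vanishes beyond that point. □

### A.5. Proof of proposition 1

Since $\Lambda\ge0$, inequality (10) gives $g_*(x)\ge g(x)-MK$. For fixed $s>0$ and large $x$, the event
$$\{(1+s)g(x)<h(\varepsilon)<(1+2s)g(x),\ B_2\le m_0\}$$
has positive probability, by regular variation. It implies that $X>x$ and $Y<(1+3s)g(x)$. Hence $g_*(x)/g(x)\to1$ as $x\to\infty$. The variable $T$ is bounded below and is at most $Y+MK$, and $g_*$ is bounded on bounded sets. So $g_*(X)=T+o(Y)$, uniformly as $Y\to\infty$.

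Let $\eta=\delta/4$ with $\delta\le\frac12$, and consider $y<Y\le2y$ outside $E_1(y,\eta)\cup E_2(y,5\delta)$. In case (I), $A=1$ and $T\ge(1-\delta/2)Y$. In case (II), $A=0$ and $T\le(1-2\delta)Y$. For large $y$ the rule is correct in both cases.

Put $\tilde w(y)=w(y)+P(\|C\|>y)$. By inequalities (12) and (13), the probability of the exceptional events, divided by $\tilde w(y)$, tends to 0 as first $y\to\infty$ and then $\delta\downarrow0$. Also $Y\ge\varepsilon+\|C\|-MK$, so $\sum_{j\ge0}\tilde w(2^jt)\le c\bar F_2(t)$ for large $t$. Summing over $y=2^jt$ completes the proof. □

### A.6. Proof of theorem 2

Condition on all variables of day $i$, including the latent ones, and put $m=(n-1)\bar F_2(Y_i)$. Then $D_i$ and $r_i-1$ are binomial with means $m\Psi_i$ and $m$. We apply Chernoff's bounds.

If $\Psi_i\le\delta/4$, then $\hat A_i=0$ requires $D_i>\delta m/2$ or $r_i<m/2$. These events have probabilities at most $e^{-\delta m/12}$ and $e^{-m/8}$.

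If $\Psi_i\ge4\delta$ and $m\ge1$, then $\hat A_i=1$ requires $D_i\le3\delta m$ or $r_i>3m$. These events have probabilities at most $e^{-\delta m/8}$ and $e^{-m/3}$.

So, when $\mathcal G$ occurs on day $i$, the conditional error probability is at most $2e^{-\delta m/12}$. For $m<1$ this bound is trivial. Since $\bar F_2(Y_i)$ is uniform, the expected number of errors on such days is at most
$$2n\int_0^1e^{-\delta(n-1)v/12}\,dv\le48/\delta.$$

Let $t=U_2\{n/(2k)\}$. With probability at least $1-e^{-k/4}$, the $k$ largest $Y_i$ all exceed $t$. Therefore
$$E(N_n)\le48/\delta+ke^{-k/4}+2k\,P(\mathcal G^c\mid Y>t). \tag{21}$$
Part (i) follows from results (19) and (21).

For part (ii), result (14) shows that $t^{-\alpha}$ is of exact order $k/n$ when $k/n$ is small. Conditions (a) and (b), with inequalities (12) and (13), give
$$\omega(t,\eta,s)\le c\{(\eta t)^{-\alpha}+s^\nu+(st)^{-\alpha}\}$$
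for $t\ge4M^2K$ and $s\le1/(4M^2K)$. Take $\eta=\delta/(2c_2)$. Then both $\omega(t,\eta,3\eta)$ and $\omega(t,\eta,c_2\delta)$ are at most $c\{\delta^\nu+(k/n)\delta^{-\alpha}\}$.

Because $\nu>1$, all hypotheses of lemma 2 hold once $\delta$ and $(k/n)\delta^{-1-\alpha}$ are below a suitable constant. Inserting its conclusion in inequality (21) gives inequality (7). □

**Lemma 4.** Under conditions (a) and (c), with $\pi=\lambda_1/(\lambda_0+\lambda_1)$, we have $|q_p-\pi|\le cp^{\beta/\alpha}$ for all $p\in(0,1)$, and $|\pi_p-\pi|\le cp^{\beta/\alpha}$ for all $p\le1/c$.

### A.7. Proof of lemma 4

On $\{Y>y\}$, the inequality $B_2\le y/4$ implies $A=1$, and $B_1\le y/4$ implies $A=0$. Both inequalities fail with probability $O(y^{-2\alpha})$. Hence
$$P(Y>y,A=1)=P(Y>y,B_2\le y/4)+O(y^{-2\alpha}).$$
By inequality (8), the probability on the right lies between the two values $P\{h(\varepsilon)>y\pm B_2,\ B_2\le y/4\}$. Condition on $B_2$, and use condition (c) and $E(B_2)\le c$. Both values equal
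$$\lambda_1y^{-\alpha}+O(y^{-\alpha-\beta}+y^{-\alpha-1}+y^{-2\alpha})=\lambda_1y^{-\alpha}+O(y^{-\alpha-\beta}).$$
The same argument with inequality (9), $H(C)$ and $B_1$ gives
$$P(Y>y,A=0)=\lambda_0y^{-\alpha}+O(y^{-\alpha-\beta}).$$
Since $\lambda_1\ge1/(K\alpha)$, the claim for $q_p$ follows for small $p$. For other $p$ it is trivial. Lemma 3 then gives the claim for $\pi_p$, because $\beta\le1$. □

### A.8. Proof of theorem 3

Let $\tilde\pi=k^{-1}\sum_{i:r_i\le k}A_i$. Under condition (d), $(k/n)\delta^{-\alpha}=o(1/\sqrt k)=o(\delta)$, so inequality (7) applies. It gives
$$E|\hat\pi-\tilde\pi|\le E(N_n)/k=o(1/\sqrt k).$$

Let $V_n$ be the $(k+1)$th smallest of the $\bar F_2(Y_i)$. Given $V_n$, the $k$ worst days are independent draws from the model conditioned on $\bar F_2(Y)<V_n$. So $k\tilde\pi$ is conditionally binomial with parameters $k$ and $q_{V_n}$. By lemma 4 and Jensen's inequality,
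$$E|q_{V_n}-\pi|\le c(k/n)^{\beta/\alpha}. \tag{22}$$
The right-hand side is $o(1/\sqrt k)$, and so is $|\pi_p-\pi|$ for $p\le k/n$. The central limit theorem for the binomial distribution completes the proof. □

### A.9. Proof of corollary 1

The columns of $\Pi$ are the limits of $f(te_j)/t$ as $t\to\infty$. They are therefore non-negative with norm at most $\kappa$. For $e\ge0$ we have $\Phi(ee_1)\ge0$, and hence
$$\Phi(ee_1)=e(\mathrm{Id}-\Pi)^{-1}e_1+O(1).$$
Let $t=U_2\{n/(2k)\}$ and fix $z>0$. For large $n$, on a day with $Y>t$ and $B_2\le z$ we have $\varepsilon>0$, and thus $L/Y=v+O\{(1+z)/t\}$.

By inequality (7), $N_n/k\to0$ in probability. By result (16) and the binomial law of $k\tilde\pi$, the fraction $\tilde\pi$ exceeds a positive constant with probability tending to 1. The expected number of days with $Y>t$, $A=1$ and $B_2>z$ is at most
$$nP(B_1>t/2)P(B_2>z)\le ckP(B_2>z).$$
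So, for large $z$ and with probability arbitrarily close to 1, more than half of the attributed days have $Y>t$ and $B_2\le z$. This gives $\hat v_j-v_j=O_P(1/t)$, which is the first claim.

For the second claim, let $\Gamma$ be the matrix whose columns are the vectors $v$ of the $d$ institutions. Each row of $\Gamma^{-1}$ is a positive multiple of the corresponding row of $\mathrm{Id}-\Pi$. Dividing each row by its diagonal entry recovers $\mathrm{Id}-\Pi$. This operation is smooth near $\Gamma$, so it preserves the rate. □

### A.10. Proof of theorem 4

*Part (i).* For $\delta=(k/n)^{1/(\alpha+\nu)}$ we have $(k/n)\delta^{-\alpha}=\delta^\nu=o(\delta)$. The lower bound on $k$ is equivalent to $1/(k\delta)\le\delta^\nu$. Thus inequality (7) gives the upper bound.

For the lower bound take $d=2$, $f=0$, $\zeta=\zeta^\circ=0$ and $C=\xi(1-\Theta,\Theta)$. Here $\varepsilon$, $\xi$ and $\Theta$ are independent. The first two have the density $\phi(u)=\alpha u^{-\alpha-1}$ on $[1,\infty)$, and $P(\Theta\le s)=s^\nu$ on $[0,1]$. This model belongs to $\mathcal P$, and $Y^\circ=\xi$.

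Observing $(X,Y)$ is equivalent to observing $(Y,L_2)$. The density of $(Y,L_2,\xi)$ at $(y,l,u)$ is
$$\phi(y-u)\,\phi(u)\,\nu l^{\nu-1}u^{-\nu},\qquad 0<l<u.$$
Let $t=U_2(2n/k)$ and $s=t^{\nu/(\alpha+\nu)}$, and consider $(y,l)\in[t,2t]\times[s,2s]$. For large $n$, the range $u\in[2s,4s]$ has $A=1$ and contributes at least $ct^{-\alpha-1}s^{-\alpha-1}$ to the density of $(Y,L_2)$. The range $u\in[y-2,y-1]$ has $A=0$ and contributes at least
$$ct^{-\alpha-1}s^{\nu-1}t^{-\nu}=ct^{-\alpha-1}s^{-\alpha-1}.$$

Given all observed pairs, the law of $A_i$ depends only on $(X_i,Y_i)$. Any rule errs with conditional probability at least the smaller of the two posterior probabilities. By Markov's inequality, a day with $Y_i\ge t$ has $r_i\le k$ with conditional probability at least $\frac12$. Integrating over the rectangle gives
$$E(N_n)\ge cn\,t^{-\alpha}s^{-\alpha}\ge ck(k/n)^{\nu/(\alpha+\nu)}.$$

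*Part (ii).* Put $t=n^{1/(\alpha+2\beta)}$. Then $k$, $k/n$ and $\delta$ are of exact orders $t^{2\beta}$, $t^{-\alpha}$ and $t^{-\beta/\nu}$. The assumption $1/\nu+1/\alpha\le1/\beta$ gives $(k/n)\delta^{-\alpha}=O(t^{-\beta})=o(\delta)$. Hence inequality (7) yields $E(N_n)/k=O(t^{-\beta})$. With inequality (22), the binomial variance and lemma 4, we obtain $E|\hat\pi-\pi_p|=O(t^{-\beta})$, uniformly over $\mathcal P$.

The lower bound uses a two-point argument in the manner of Hall and Welsh (1984). Take $d=2$, $f=0$, $\zeta=\zeta^\circ=0$ and $C=(0,\xi)$, where $\xi$ has density $\phi$. In the first model $\varepsilon$ also has density $\phi$, so $\pi=\frac12$.

Let $\vartheta=t^{-\beta}$. In the second model, multiply the density of $\varepsilon$ by $1+\vartheta$ on $(t,\infty)$ and by $1-\vartheta t^{-\alpha}/(1-t^{-\alpha})$ on $[1,t]$. For large $n$, the difference $|y^\alpha P(\varepsilon>y)-(1+\vartheta)|$ vanishes when $y\ge t$, and is at most $2\vartheta\le2y^{-\beta}$ when $1\le y\le t$. So both models belong to $\mathcal P$, and their values of $\pi$ differ by at least $\vartheta/6$. By lemma 4, their values of $\pi_p$ differ by at least $\vartheta/7$ for $p\le1/n$ and large $n$.

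The $\chi^2$-divergence between the two laws of the shocks on one day is at most $2\vartheta^2t^{-\alpha}=2/n$. The Kullback–Leibler divergence between the samples is therefore at most 2. When this divergence is $\Delta$, the two error probabilities of any test sum to at least $e^{-\Delta}/2$; see Tsybakov (2009), section 2.4. Hence every estimator has mean absolute error at least $c\vartheta$ in one of the two models. □
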